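# One Minimal Set Determines Transferability in Multi-Class Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferability between two domains has been formalized in two ways. One asks that their sets of near-optimal classifiers be nested. The other, the *transfer measure*, compares their excess risks at every near-optimal classifier. Can the first control the second? Suppose the $\delta$-minimal sets of two domains agree up to a slack $\eta\ll\delta$. The known bound on the transfer measure is then $\delta+\eta$, which does not vanish with $\eta$. For linear heads with at least four classes and three features, we prove a bound that does. It holds for every smooth loss with a strongly convex source risk, and its constant does not depend on the feature dimension. For cross entropy the bound is $\eta\,\mathrm{polylog}(\delta/\eta)$, which is optimal up to the logarithmic factor. In particular, one minimal set determines the excess risk inside it, up to scale. For softmax heads with a bias, it determines the entire feature distribution. The general theorem fails with three classes or two features. The proofs rest on a maximum principle that we establish for John's ultrahyperbolic equations, which the risk of a linear head always satisfies.

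## 1 Introduction

A learner without target data cannot choose between classifiers that do equally well on the source domain. Zhang, Zhao, Yu and Poupart [1] therefore call a source *transferable* to a target if every near-optimal source classifier is near-optimal on the target. To quantify this, they introduce the *transfer measure*, the largest gap between the two excess risks over the near-optimal source classifiers. Later work uses this measure to explain gradient and Hessian alignment [2, 3].

The two notions are linked by an equivalence [1, Prop. 5] whose directions differ greatly in strength. A transfer measure of $\eta$ makes every $\delta$-optimal source classifier $(\delta+\eta)$-optimal on the target. In the other direction one recovers only a transfer measure of $\delta+\eta$, which is as large as the excess risks being compared.

This loss looks unavoidable, since a sublevel set says little about the values of a function inside it. If $F$ is strongly convex with minimum zero, then $F$ and $(F+F^2/\delta)/2$ have the same $\delta$-sublevel set, and they differ by $\delta/8$ within it. But risks are not arbitrary functions, which leads to our question:

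> *If two domains have the same near-optimal classifiers, must they also agree on how good each of these classifiers is?*

For linear heads, the answer depends on the number of classes. It is no for two or three classes, and yes for four or more, which covers all the benchmarks in [1]. The positive answer is stable. For cross entropy, it makes mutual transferability and the transfer measure equivalent up to logarithmic factors.

We state the general result in §2 and the results for cross entropy in §3. In §4 we explain the mechanism and give a version for the 0-1 loss. Proofs are in Appendix A.

## 2 What Does One Minimal Set Determine?

**Settings and Notation.** Fix a feature embedding, so that a domain $\mathcal D$ is a distribution of pairs $(z,y)\in\mathbb R^d\times[K]$. Put $r=K-1$ and fix the last logit at zero. A head is a matrix $W\in\mathbb M:=\mathbb R^{r\times d}$, and a bias corresponds to a constant coordinate of $z$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of an operator on $\mathbb M$. The risk, excess risk and $\delta$-minimal set are

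$$\epsilon_{\mathcal D}(W)=\mathbb E_{\mathcal D}\,\ell(Wz,y),\qquad \mathcal E_{\mathcal D}=\epsilon_{\mathcal D}-\inf_{\mathbb M}\epsilon_{\mathcal D},\qquad \Gamma_{\mathcal D}(\delta)=\{\mathcal E_{\mathcal D}\le\delta\}.$$

Throughout, $\ell$ is Borel, locally bounded and bounded below, and $\mathbb E_{\mathcal D}\sup_{|W|\le R}|\ell(Wz,y)|<\infty$ for all $R$. The source is $\mathcal S$, the target is $\mathcal T$, and $\Gamma:=\Gamma_{\mathcal S}(\delta)$ for a fixed $\delta>0$.

**Definition 1 (transferability and transfer measure [1]).** $\mathcal S$ is $(\delta,\delta')$-transferable to $\mathcal T$ if $\Gamma_{\mathcal S}(\delta)\subseteq\Gamma_{\mathcal T}(\delta')$. The symmetric transfer measure is

$$\mathtt T_\Gamma(\mathcal S,\mathcal T)=\sup_{W\in\Gamma}\Big|\big(\epsilon_{\mathcal T}(W)-\inf_\Gamma\epsilon_{\mathcal T}\big)-\big(\epsilon_{\mathcal S}(W)-\inf_\Gamma\epsilon_{\mathcal S}\big)\Big|.$$

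Since this measure is two-sided, we compare it with transferability in both directions.

**Definition 2 (mutual transferability).** The domains are mutually transferable with slack $\eta\in[0,\delta)$ if

$$\Gamma_{\mathcal T}(\delta-\eta)\subseteq\Gamma_{\mathcal S}(\delta)\subseteq\Gamma_{\mathcal T}(\delta+\eta).\tag{1}$$

Only one source level appears in (1), and the two domains need not share a minimizer.

We call the pair $(\mathcal S,\mathcal T)$ *$\kappa$-regular* if both risks are $C^2$, the source risk is convex with a minimizer $W^*$, and for some $\mu>0$,

$$\mu I\preceq\nabla^2\epsilon_{\mathcal S}\preceq\kappa\mu I\quad\text{and}\quad\|\nabla^2\epsilon_{\mathcal T}\|\le\kappa\mu\qquad\text{on }\Gamma.$$

**Theorem 3 (transferability controls the transfer measure).** *Let $K\ge4$ and $d\ge3$, and let the pair be $\kappa$-regular.*

1. *If (1) holds, then $\mathtt T_\Gamma(\mathcal S,\mathcal T)\le C\,\delta\,(\eta/\delta)^{1/5}$, where $C$ depends only on $K$ and $\kappa$.*
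2. *If $\Gamma_{\mathcal S}(\delta)=\Gamma_{\mathcal T}(\delta')$ for some $\delta'>0$, then $\mathcal E_{\mathcal T}=(\delta'/\delta)\,\mathcal E_{\mathcal S}$ on $\Gamma$.*

Thus mutual transferability at one level passes to all lower levels. For every $\delta_0\le\delta$, a $\delta_0$-optimal source head has target excess risk at most $\delta_0+C\delta(\eta/\delta)^{1/5}$.

### 2.1 Limits of the theorem

In the next two examples, $e_1,\dots,e_K\in\mathbb R^r$ encode the labels and $N\sim\mathcal N(0,I_d)$. Labels are independent of the centered features, so $\mathbb E|Wz-e_y|^2$ equals $\mathbb E|Wz|^2$ plus a constant.

**Example 4 (four classes and three features are necessary).** Suppose $K\le3$ or $d\le2$, so every head has rank at most two. Take

$$\ell(s,y)=|s-e_y|^2-|s|^4+|s|^6.$$

This loss is strongly convex because $(t^2-t^4+t^6)''\ge4/5$. Let $z=\sqrt\nu\,N$, where $\nu\ge0$ is independent of $N$ and has moments $m_1,m_2,m_3$.

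Let $\lambda_1,\lambda_2$ be the two largest squared singular values of $W$, padded with zero if necessary. Put $q=\lambda_1+\lambda_2=|W|^2$ and $\Delta=(\lambda_1-\lambda_2)^2$. Gaussian moments give

$$\mathcal E(W)=m_1q-m_2(2q^2+\Delta)+m_3(6q^3+9q\Delta).$$

If $m_2=m_3$, this equals $(27m_1-4m_2)/243$ on the whole sphere $q=1/9$.

For the source, let $\nu$ be exponential with mean $1/3$, so $m_2=m_3=2/9$. For the target, let $\nu$ be Bernoulli with mean $73/207$. With $\delta=73/2187$, both $\delta$-minimal sets are the ball of radius $1/3$, so (1) holds with $\eta=0$. Yet the two values of $m_1$ differ, so $\mathtt T_\Gamma(\mathcal S,\mathcal T)>0$.

**Example 5 (a fractional exponent is necessary).** For any $K\ge2$, any $d$, and $0<\tau\le1/8$, take

$$\ell(s,y)=|s-e_y|^2-\tau^2e^{-|s|^2/(2\tau^2)}\,\mathbf 1(y=1),$$

so that $I\preceq\nabla_s^2\ell\preceq3I$. Let the source be $(N,2)$ and the target be $(\sqrt{1-\tau^2}\,N,1)$. This pair is $\frac32$-regular, $\mathcal E_{\mathcal S}(W)=|W|^2$, and

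$$\mathcal E_{\mathcal T}(W)=(1-\tau^2)|W|^2+\tau^2-\tau^2\det\big(I+(\tau^{-2}-1)WW^\top\big)^{-1/2}.$$

For $0<|W|\le1$, the subtracted term is at most $\tau^3/|W|$. Hence $\mathcal E_{\mathcal T}\in[1-\tau^3,1]$ on the unit sphere, and (1) holds with $\delta=1$ and $\eta=\tau^3$. Evaluating at $|W|=1/2$ gives

$$\mathtt T_\Gamma(\mathcal S,\mathcal T)\ge\tfrac34\tau^2-2\tau^3\ge\tfrac12\eta^{2/3}.$$

So the exponent in Theorem 3 cannot exceed $2/3$.

## 3 Transferability with Cross Entropy

Example 5 uses a loss with large higher derivatives. We can do much better for cross entropy,

$$\ell(s,y)=\log\sum_{k=1}^Ke^{s_k}-s_y,\qquad s_K=0.$$

In this section both domains have sub-exponential features: for some $B$,

$$\big(\mathbb E|\langle\theta,z\rangle|^k\big)^{1/k}\le Bk\qquad\text{for all unit vectors }\theta\text{ and integers }k\ge1.\tag{2}$$

This covers bounded features and Gaussian mixtures.

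**Theorem 6 (equivalence up to logarithms).** *Let $K\ge4$, $d\ge3$ and $0<\eta<\delta\le1$. Suppose the source cross entropy has a minimizer and $\nabla^2\epsilon_{\mathcal S}\succeq\mu I$ on $\Gamma$, where $\mu>0$. If $\mathtt T_\Gamma(\mathcal S,\mathcal T)<\eta$, then (1) holds. Conversely, (1) implies*

$$\mathtt T_\Gamma(\mathcal S,\mathcal T)\le C\,\eta\,\log^{24}(e\delta/\eta),$$

*where $C$ depends only on $K$ and $B^2/\mu$.*

The first implication is essentially the forward direction of [1, Prop. 5]. It shows that the converse, applied with the smallest slack, is optimal up to the logarithmic factor.

We can also say exactly which invariance is enforced when the slack is zero.

**Corollary 7 (one minimal set determines the features).** *Let $K\ge4$ and $d\ge3$, and let the heads have a bias, so $z=(x,1)$. Suppose $\mathbb E_{\mathcal S}zz^\top\succ0$ and the source cross entropy has a minimizer. For $\delta,\delta'>0$, the equality $\Gamma_{\mathcal S}(\delta)=\Gamma_{\mathcal T}(\delta')$ holds if and only if $\delta=\delta'$ and the two domains have the same feature distribution, the same class proportions and the same class means.*

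In particular, two such domains with any label shift never share a minimal set, even at different levels.

**Example 8 (binary cross entropy without a bias).** Let $K=2$, with uniform labels independent of the features. For source features $N$,

$$\mathcal E_{\mathcal S}(W)=f(|W|),\qquad f(t)=\mathbb E\log\cosh(tN_1/2).$$

Choose $R,c>0$ with $f(R)=\delta$ and $f(cR)=2\delta$. Let the target features be $cN$ or $0$ with equal probability. Both $\delta$-minimal sets are then the ball of radius $R$.

A zero transfer measure would give $f(ct)=2f(t)$ for $0\le t\le R$, and hence $c=\sqrt2$. This is impossible because $\log\cosh(\sqrt2t)<2\log\cosh t$ for $t\ne0$.

## 4 A Maximum Principle for Risks

All the positive results come from one property of linear heads.

**Lemma 9 (risks solve John's equations).** *On any open set where it is $C^2$, the function $f=\epsilon_{\mathcal D}$ satisfies*

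$$\frac{\partial^2f}{\partial W_{ki}\,\partial W_{lj}}=\frac{\partial^2f}{\partial W_{kj}\,\partial W_{li}}\qquad\text{for all }k,l,i,j.\tag{J}$$

Let $\mathcal Q$ be the space of self-adjoint operators $Q$ on $\mathbb M$ for which $\langle X,QX\rangle$ is a linear combination of the $2\times2$ minors of $X$. Then (J) says that $\operatorname{tr}(Q\nabla^2f)=0$ for all $Q\in\mathcal Q$.

Suppose two smooth solutions $f$ and $af$ vanish on the same hypersurface. On that hypersurface, the product rule gives $\langle\nabla a,Q\nabla f\rangle=0$ for all $Q\in\mathcal Q$. The next lemma shows that the ratio $a$ is then locally constant along the hypersurface, wherever $\nabla f$ has rank at least three. Such a rank requires $K\ge4$ and $d\ge3$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Lemma 10 (rank three).** *Let $A,G\in\mathbb M$ with $\operatorname{rank}G\ge3$. Suppose $|\langle A,QG\rangle|\le\beta\|Q\|$ for every $Q\in\mathcal Q$ with $\langle G,QG\rangle=0$. Then*

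$$\operatorname{dist}(A,\mathbb RG)\le2\sqrt{rd}\;\beta/\sigma_3(G).$$

Our main tool turns this observation into an interior estimate.

**Theorem 11 (maximum principle).** *Let $r,d\ge3$, and let $F,u\in C^2(\mathbb M)$ solve (J). Suppose $F$ is convex with minimum $F(W^*)=0$, and $\mu I\preceq\nabla^2F\preceq\kappa\mu I$ on $\Gamma=\{F\le\delta\}$, where $\mu>0$. If*

$$\sup_{\partial\Gamma}|u|\le\eta\le M\qquad\text{and}\qquad\frac\delta\mu\sup_\Gamma\|\nabla^2u\|\le M,$$

*then, with $C$ depending only on $r$ and $\kappa$,*

$$\sup_\Gamma\big|u-u(W^*)(1-F/\delta)\big|\le C\,\eta^{1/5}M^{4/5}.$$

The correction term is needed because $1-F/\delta$ solves (J) and vanishes on $\partial\Gamma$. The function $F=|W-W^*|^2$ also solves (J). So the theorem allows ridge penalties, and it applies to the parameter balls searched by the algorithms of [1].

### 4.1 Transferability with the 0-1 loss

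For analytic risks, convexity is unnecessary and a small piece of one level set suffices.

**Theorem 12 (local rigidity).** *Let $\epsilon_{\mathcal S}$ and $\epsilon_{\mathcal T}$ be real-analytic on a connected open set $U$. Let $W_0\in U$ satisfy $\operatorname{rank}\nabla\epsilon_{\mathcal S}(W_0)\ge3$. Suppose that, near $W_0$, the risk $\epsilon_{\mathcal T}$ is constant on the level set of $\epsilon_{\mathcal S}$ through $W_0$. Then $\epsilon_{\mathcal T}=\lambda\epsilon_{\mathcal S}+c$ on $U$ for some constants $\lambda,c$.*

**Corollary 13 (errors lie on a line).** *Consider the 0-1 loss with $d\ge K\ge4$. Let every class-conditional feature distribution be a finite mixture of nondegenerate Gaussians. Suppose $\Gamma_{\mathcal S}(\delta)=\Gamma_{\mathcal T}(\delta')$, and some full-rank head $W_0$ has $\mathcal E_{\mathcal S}(W_0)=\delta$ and $\operatorname{rank}\nabla\epsilon_{\mathcal S}(W_0)\ge3$. Then the target error is an affine function of the source error over all full-rank heads.*

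## 5 Related Work

**Transfer measures.** The closest result is [1, Prop. 5], which gives $\mathtt T_\Gamma\le\delta+\eta$ from the second inclusion in (1), provided $\Gamma$ contains a target optimum. It holds for arbitrary hypothesis classes. Hemati et al. [2] and Chen et al. [3] bound the transfer measure of strongly convex risks by differences of derivatives, with a Taylor remainder in $\delta$. We know of no earlier bound from inclusions of minimal sets that vanishes with the slack.

**Moduli of transfer.** The weak modulus of Hanneke and Kpotufe [4] is the least $\delta'$ for which $\mathcal S$ is $(\delta,\delta')$-transferable to $\mathcal T$. They use it to describe learning rates. Theorems 3 and 6 constrain its shape: nearly lossless transfer in both directions at one level controls the modulus at every lower level.

**Accuracy on the line.** Miller et al. [5] observed strong relations between source and target accuracy. LeJeune et al. [6] derived such relations for regularized linear estimators, and showed that a monotone relation must be affine when the risks have a certain linear structure. Theorem 12 needs only one level set and has no such restriction on the loss. Its hypothesis concerns all heads on a piece of that level set, rather than a family of trained models.

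**Ultrahyperbolic equations.** The system (J) is classical. It goes back to John's description of the range of the X-ray transform [7]; see [8] for the matrix form. Uniqueness for the Dirichlet problem of a single hyperbolic or ultrahyperbolic equation can fail and depends delicately on the domain [9, 10]. Theorem 11 uses the full overdetermined system, and we have not found it in the literature. The last step of its proof uses the classical device of giving an indefinite quadratic form complex coefficients [11].

## 6 Conclusions

With at least four classes and three features, one set of near-optimal linear heads determines their excess risks, and it does so stably. For cross entropy, mutual transferability and the transfer measure agree up to logarithmic factors.

Some questions remain. The best exponent in Theorem 3 lies between $1/5$ and $2/3$, and we have not optimized the logarithmic power in Theorem 6. The threshold of four classes is sharp over smooth convex losses. For cross entropy itself, we do not settle three classes, or two classes with a bias.

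## A Proofs

We prove the tools of §4 first, and then the remaining statements in order.

### Proof of Lemma 9

For smooth $\ell$, the chain rule gives

$$\partial_{ki}\partial_{lj}\,\ell(Wz,y)=(\partial_k\partial_l\ell)(Wz,y)\,z_iz_j,$$

which is symmetric in $i,j$.

For general $\ell$ and $z\ne0$, the map $W\mapsto Wz$ is onto. Mollifying $\ell$ therefore approximates $W\mapsto\ell(Wz,y)$ in $L^1_{\rm loc}(\mathbb M)$, so this function solves (J) in the sense of distributions. For $z=0$ it is constant. By Fubini's theorem, $\epsilon_{\mathcal D}$ is a distributional solution, and hence a classical one wherever it is $C^2$. ∎

### Proof of Lemma 10

By the Cauchy–Binet formula, $\mathcal Q$ is invariant under the changes of variables $X\mapsto UXV^\top$ with $U,V$ orthogonal. So we may take $G$ diagonal with entries $\sigma_k$. The derivative of $X\mapsto\langle X,QX\rangle$ at $G$ in direction $A$ is $2\langle A,QG\rangle$.

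For $k\ne i$, choose $l\in\{1,2,3\}\setminus\{k,i\}$. The minor $X_{ki}X_{ll}-X_{kl}X_{li}$ vanishes at $G$, and its derivative is $\sigma_lA_{ki}$.

For a diagonal index $k\ge2$, choose $l\in\{2,3\}\setminus\{k\}$, and write $m_{kl}(X)=X_{kk}X_{ll}-X_{kl}X_{lk}$. The form $m_{kl}-(\sigma_k/\sigma_1)m_{1l}$ vanishes at $G$, and its derivative is $\sigma_l(A_{kk}-\sigma_kA_{11}/\sigma_1)$.

All these forms have $\|Q\|\le1$. Hence every entry of $A-(A_{11}/\sigma_1)G$ has absolute value at most $2\beta/\sigma_3$. ∎

### Proof of Theorem 11

**Step 0: normalization.** Translate $W^*$ to $0$, rescale the variable by $\sqrt{\delta/\mu}$, and divide $F$ by $\delta$ and $u$ by $M$. We may then assume $\delta=\mu=M=1$. The case $\eta=0$ follows by a limit, so let $0<\eta\le1$.

By multilinearity, (J) is equivalent to

$$\nabla^2f[cz^\top,c'z'^\top]=\nabla^2f[cz'^\top,c'z^\top]\qquad\text{for all }c,c'\in\mathbb R^r,\ z,z'\in\mathbb R^d.$$

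So it survives restriction to matrices whose rows lie in a fixed subspace. If $d>r$, the rows of any given $W$ lie in an $r$-dimensional subspace, and we can prove the estimate at $W$ after restricting to it. Thus we may assume $3\le d\le r$. From now on, $c$, $C$ and $O(\cdot)$ depend only on $r$ and $\kappa$.

Write $\Sigma=\partial\Gamma$ and $G=\nabla F$. For $p\in\Sigma$, convexity and the Hessian bounds give

$$\sqrt{2/\kappa}\le|p|\le\sqrt2,\qquad\langle G(p),p\rangle\ge1,\qquad c\le|G(p)|\le C.$$

Let $\gamma$ be the gauge of $\Gamma$, and let $\Pi(x)=x/\gamma(x)$ be the radial projection onto $\Sigma$. By the implicit function theorem, both are $C^2$ away from $0$, with

$$\nabla\gamma(x)=\frac{G(p)}{\langle G(p),p\rangle},\qquad p=\Pi(x).$$

Their first and second derivatives are therefore bounded by $C$ on a $c$-neighborhood of $\Sigma$.

On each chord of $\Gamma$ through $0$, the mean value theorem gives a point where the derivative of $u$ along the chord is $O(1)$. The Hessian bound gives $|\nabla u(0)|\le C$, and then $|u|+|\nabla u|\le C$ on $\Gamma$. This proves the theorem when $\eta\ge c$. We may therefore assume that

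$$\rho:=\eta^{1/4}\qquad\text{and}\qquad\omega:=\rho\log(1/\rho)$$

are sufficiently small.

**Step 1: the gradient of $u$ is nearly normal to $\Sigma$.** Near $\Sigma$, the function $u\circ\Pi$ is bounded by $\rho^4$ and has second derivatives bounded by $C$. Taylor's formula with step $\rho^2$ gives $|\nabla(u\circ\Pi)|\le C\rho^2$ on $\Sigma$. Since $D\Pi$ is the identity on tangent vectors, the tangential part of $\nabla u$ is $O(\rho^2)$.

Let $a(x)$ be the value of $\langle\nabla u,G\rangle/|G|^2$ at $\Pi(x)$. Then $a$ is $C^1$, we have $|a|+|\nabla a|\le C$ near $\Sigma$, and

$$\nabla u=aG+O(\rho^2)\qquad\text{on }\Sigma.\tag{3}$$

Take a smooth probability density $\varphi$ supported in $\{|h|<\rho\}$ with $\int|\nabla\varphi|\le C/\rho$. Set $a_\rho(x)=\int a(x+h)\varphi(h)\,dh$. On $\Sigma$ we have $|a_\rho-a|\le C\rho$ and $|\nabla a_\rho|\le C$.

**Step 2: $a_\rho$ varies slowly where $G$ has rank at least three.** Fix $p\in\Sigma$, and put $n=G(p)/|G(p)|$. The operator $P=D\Pi(p)$ is a projection onto $n^\perp$. For $|h|\le\rho$, define

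$$x(h)=(1-C_0\rho^2)p+Ph.$$

The gradient of $\gamma$ is parallel to $n$ along the ray through $p$. Hence $\gamma(x(h))\le1-C_0\rho^2+C\rho^2$, and $x(h)\in\Gamma$ once $C_0$ is large enough. Also $x(h)=\Pi(p+h)+O(\rho^2)$.

Let $f=u-a(p)F$. Apply (3) at $\Pi(p+h)$, and use that $\nabla f$, $a$ and $G$ are Lipschitz. This gives

$$\nabla f(x(h))=\big(a(p+h)-a(p)\big)G(p)+O(\rho^2).\tag{4}$$

Now let $Q\in\mathcal Q$ satisfy $\|Q\|\le1$ and $\langle n,Qn\rangle=0$. Define an operator $R$ by

$$RX=QX+\langle n,X\rangle Qn-\langle Qn,X\rangle n.$$

Its symmetric part is $Q$, and $Rn=2Qn$. Its range lies in $n^\perp$, so $PR=R$. Since $f$ solves (J),

$$\operatorname{div}_h\big[R\nabla f(x(h))\big]=\operatorname{tr}(R\,\nabla^2f\,P)=\operatorname{tr}(Q\nabla^2f)=0.$$

Integrate this vector field against $\nabla\varphi$ and substitute (4). We obtain

$$0=-2\langle\nabla a_\rho(p),QG(p)\rangle+O(\rho).$$

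Lemma 10, together with $|\nabla a_\rho|\le C$, now bounds the tangential gradient:

$$\operatorname{dist}\big(\nabla a_\rho(p),\mathbb RG(p)\big)\le C\min\{1,\rho/\sigma_3(G(p))\}.\tag{5}$$

**Step 3: $a$ is nearly constant on all of $\Sigma$.** For $X\ne0$, let $p(X)\in\Sigma$ be the point with outer normal $X/|X|$. For $p,p'\in\Sigma$, strong convexity gives $\langle G(p),p-p'\rangle\ge|p-p'|^2/2$. Divide by $|G(p)|$ and add the same inequality with the points exchanged. This shows that $p(X)$ is a $C$-Lipschitz function of $X/|X|$.

Let $X(t)$, $0\le t\le1$, be a path with $c\le|X|\le C$ and $|X'|\le C$. By (5), the change of $a_\rho(p(X(t)))$ along the path is at most

$$C\int_0^1\min\{1,\rho/\sigma_3(X(t))\}\,dt.\tag{6}$$

Write any unit matrix as $X=UDV^\top$, with $U\in SO(r)$, $V\in SO(d)$, and $D$ rectangular diagonal with $D_{11}\ge d^{-1/2}$. We allow $D_{dd}$ to be negative. Let $J$ be the $r\times d$ matrix with ones on its diagonal and zeros elsewhere. First follow the path

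$$X(t)=U\big((1-t)D+tJ\big)V^\top.$$

The $i$-th diagonal entry of the middle factor has absolute value at least $|t-t_i|$ for some $t_i\in[0,1]$. Thus $\sigma_3(X(t))\ge\min_{i\le3}|t-t_i|$, and (6) is $O(\omega)$.

Next move $U$ and $V$ to the identity along paths of bounded length in the rotation groups. Here $\sigma_3=1$, so (6) is $O(\rho)$.

Every point of $\Sigma$ is now joined to $p(J)$. With $\lambda=a_\rho(p(J))$, we conclude that $|\lambda|\le C$ and $|a-\lambda|\le C\omega$ on $\Sigma$.

**Step 4: from the boundary to the interior.** Put $v=u-\lambda(F-1)$. This function solves (J) and has Hessian $O(1)$ on $\Gamma$. By (3) and Step 3, $|v|\le\eta\le\omega^2$ and $|\nabla v|\le C\omega$ on $\Sigma$.

Consider the collar $\mathcal C=\{1-\omega\le F\le1\}$. Convexity gives $F\le\gamma$ on $\Gamma$, so each $x\in\mathcal C$ is within $\sqrt2\,\omega$ of $\Pi(x)$. Therefore

$$|v|\le C\omega^2\quad\text{and}\quad|\nabla v|\le C\omega\qquad\text{on }\mathcal C.\tag{7}$$

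Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set $w=\chi((1-F)/\omega)\,v$. Then $w$ is $C^2$ and supported in $\Gamma$. It solves (J) outside $\mathcal C$, and (7) gives $\|\nabla^2w\|\le C$.

Fix $W_0$ with $F(W_0)<1-\omega$. For $\xi,\zeta\in\mathbb R^2$, let $E(\xi,\zeta)\in\mathbb M$ have upper left block

$$\begin{pmatrix}\xi_1+\zeta_1&\xi_2+\zeta_2\\-\xi_2+\zeta_2&\xi_1-\zeta_1\end{pmatrix}$$

and zeros elsewhere. Put $g(\xi,\zeta)=w(W_0+E(\xi,\zeta))$. Then

$$(\Delta_\xi-\Delta_\zeta)g=4(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})w,$$

which vanishes unless $W_0+E\in\mathcal C$.

For complex $\alpha,\beta$ with positive real parts,

$$g(0)=-\frac1{4\pi^2}\int_{\mathbb R^4}\frac{\beta\Delta_\xi g+\alpha\Delta_\zeta g}{\alpha|\xi|^2+\beta|\zeta|^2}\,d\xi\,d\zeta.\tag{8}$$

For positive $\alpha,\beta$, this is the Newtonian potential formula in $\mathbb R^4$ after rescaling. The general case follows because the integral is holomorphic in $(\alpha,\beta)$.

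Take $\alpha=\omega+i$ and $\beta=\omega-i$. The numerator in (8) becomes $\omega\Delta g-i(\Delta_\xi-\Delta_\zeta)g$. It is $O(1)$ in the collar, $O(\omega)$ elsewhere in $\Gamma$, and zero outside $\Gamma$.

Use polar coordinates $(\xi,\zeta)=s\theta$. The volume element is $s^3\,ds\,d\theta$, and the denominator is $s^2(\omega+i\tau)$, where

$$\tau=\theta_1^2+\theta_2^2-\theta_3^2-\theta_4^2.$$

When $\theta$ is uniform on the sphere $S^3$, the variable $\tau$ is uniform on $[-1,1]$.

Along a fixed ray, let $\psi(s)=F(W_0+sE(\theta))$. Then $\psi''\ge1$ while the ray stays in $\Gamma$. In the collar we have $\psi(s)>\psi(0)\ge\psi(s)-s\psi'(s)+s^2/2$, so $\psi'(s)\ge s/2$. The ray thus meets the collar in one interval, and over that interval

$$\int s\,ds\le2\int\psi'(s)\,ds=2\omega.$$

Since $\Gamma$ has bounded diameter, (8) yields

$$|v(W_0)|=|g(0)|\le C\omega\int_{-1}^1\frac{d\tau}{|\omega+i\tau|}\le C\omega\log(1/\omega)\le C\eta^{1/5}.$$

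Together with (7), this bounds $v$ on all of $\Gamma$. Finally, $v(0)=u(0)+\lambda$, so

$$u-u(0)(1-F)=v-v(0)(1-F),$$

and the theorem follows. ∎

### Proof of Theorem 3

Assume (1) and put $u=\mathcal E_{\mathcal T}-\mathcal E_{\mathcal S}$. The set $\Gamma$ is compact, and $\mathcal E_{\mathcal T}>\delta-\eta>0$ outside it. So the target risk has a global minimizer $W'\in\Gamma$, and $\mathtt T_\Gamma(\mathcal S,\mathcal T)=\sup_\Gamma|u|$. By (1) and continuity, $|u|\le\eta$ on $\partial\Gamma$.

Let $M\ge\max\{\eta,(\delta/\mu)\sup_\Gamma\|\nabla^2u\|\}$ and $u_0=u(W^*)\in[0,2\delta]$. Lemma 9 and Theorem 11 give

$$|u-u_0(1-\mathcal E_{\mathcal S}/\delta)|\le b\quad\text{on }\Gamma,\qquad b:=C\eta^{1/5}M^{4/5}.$$

With $t=\mathcal E_{\mathcal S}(W')/\delta\in[0,1]$, it follows that

$$0=\mathcal E_{\mathcal T}(W')\ge t\delta+(1-t)u_0-b\ge u_0/2-b.$$

Thus $u_0\le2b$, and

$$\mathtt T_\Gamma(\mathcal S,\mathcal T)\le3C\eta^{1/5}M^{4/5}.\tag{9}$$

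Taking $M=2\kappa\delta$ proves the first claim.

For the second claim, replace $\mathcal E_{\mathcal T}$ by $(\delta/\delta')\mathcal E_{\mathcal T}$. This function also solves (J), and the same argument applies with $\eta=0$. ∎

### Proof of Theorem 6

Suppose $\mathtt T_\Gamma(\mathcal S,\mathcal T)<\eta$. The convex function $\epsilon_{\mathcal T}-\min_\Gamma\epsilon_{\mathcal T}$ exceeds $\delta-\eta$ on $\partial\Gamma$ and vanishes at an interior point. It therefore exceeds $\delta-\eta$ outside $\Gamma$, and so equals $\mathcal E_{\mathcal T}$. It is at most $\delta+\eta$ on $\Gamma$. This proves (1).

For the converse, we bound the Hessian of $u=\mathcal E_{\mathcal T}-\mathcal E_{\mathcal S}$ in terms of $u$ itself, and insert that bound into (9).

**Derivatives of the risks.** Let $p$ be the softmax of $s$, and let $b$ be a direction in logit space with $b_K=0$. For complex $t$ with $|t|\,\|b\|_\infty\le1/2$,

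$$\Big|\sum_jp_je^{tb_j}-1\Big|\le e^{1/2}-1,\qquad\text{so}\qquad\Big|\log\sum_jp_je^{tb_j}\Big|\le2.$$

For $k\ge2$, Cauchy's estimate bounds the $k$-th derivative of $\ell$ in direction $b$ by $2\,k!\,(2\|b\|_\infty)^k$. Summing (2) over the rows of $X$ gives $\mathbb E\|Xz\|_\infty^k\le(Bk|X|)^k$. Both risks are therefore smooth, with

$$|\partial_X^k\epsilon_{\mathcal D}|\le2\,k!\,(2Bk|X|)^k\qquad(k\ge2).$$

In particular, the pair is $\kappa$-regular with $\kappa=64B^2/\mu$.

Translate $W^*$ to $0$, rescale the variable by $\sqrt{\delta/\mu}$, and divide the risks and $\eta$ by $\delta$. Since $\delta\le1$, the rescaled $u$ satisfies

$$|\partial_X^ku|\le k!\,(\sqrt\kappa\,k|X|)^k\qquad(k\ge2).$$

Write $T=\sup_\Gamma|u|$ in these units.

**The Hessian of $u$.** Fix $W,X\in\Gamma$ and let $f(t)=u(W+t(X-W))$. Note that $|X-W|\le3$. Choose

$$k=\lceil\log(1/\eta)\rceil+3,\qquad h=(3e\sqrt\kappa\,k)^{-1}.$$

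On $[0,h]$, the Taylor polynomial of $f$ at $0$ of degree $k-1$ differs from $f$ by at most $e^{-k}\le\eta$. It is therefore bounded there by $T+\eta$.

Markov's inequality states that $\sup_{[0,h]}|P'|\le(2k^2/h)\sup_{[0,h]}|P|$ for every polynomial $P$ of degree at most $k$. Applying it twice gives $|f''(0)|\le Ck^6(T+\eta)$.

Let $q$ be the quadratic form of $\nabla^2u(W)$. We have bounded $|q(X-W)|$ for all $X\in\Gamma$. The set $\Gamma$ contains the ball of radius $\sqrt{2/\kappa}$ about $0$, and

$$q(X)=\tfrac12\big(q(X-W)+q(-X-W)\big)-q(-W).$$

Hence $\|\nabla^2u(W)\|\le Ck^6(T+\eta)$.

**Conclusion.** Inequality (9) now gives $T^5\le C\eta\,k^{24}(T+\eta)^4$. So either $T\le\eta$ or $T\le C\eta k^{24}$. Undoing the rescaling completes the proof. ∎

### Proof of Corollary 7

Writing $W_k$ for the rows of $W$,

$$\epsilon_{\mathcal D}(W)=\mathbb E_{\mathcal D}\log\Big(1+\sum_{k\le r}e^{\langle W_k,z\rangle}\Big)-\sum_{k\le r}\big\langle W_k,\mathbb E_{\mathcal D}[z\,\mathbf 1(y=k)]\big\rangle.\tag{10}$$

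So the stated conditions are sufficient.

Conversely, suppose the minimal sets agree. The source Hessian is positive definite everywhere and a minimizer exists. Hence $\Gamma$ is compact and the pair is $\kappa$-regular for some $\kappa$. Theorem 3 gives $\mathcal E_{\mathcal T}=\lambda\mathcal E_{\mathcal S}$ on $\Gamma$, with $\lambda=\delta'/\delta$.

Write $W=(A,b)$. Let $p_1$ be the first softmax probability, and put $\pi_{\mathcal D}=\Pr_{\mathcal D}(y=1)$. Differentiating in $b_1$ gives

$$\mathbb E_{\mathcal T}\,p_1(Ax+b)-\pi_{\mathcal T}=\lambda\big(\mathbb E_{\mathcal S}\,p_1(Ax+b)-\pi_{\mathcal S}\big)$$

on an open set of pairs $(A,b)$. The function $p_1(Ax+b)$ is holomorphic in $b$ and bounded by $2$ when $\max_k|\operatorname{Im}b_k|<\pi/3$. So for $A$ in an open set, the identity holds for all real $b$.

Send $b_2,\dots,b_r$ to $-\infty$, and let $L$ be an independent standard logistic variable. For $w$ in an open set and all real $t$, we obtain

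$$\Pr\nolimits_{\mathcal T}(L-\langle w,x\rangle\le t)-\pi_{\mathcal T}=\lambda\big(\Pr\nolimits_{\mathcal S}(L-\langle w,x\rangle\le t)-\pi_{\mathcal S}\big).$$

The limits $t\to\pm\infty$ give $\lambda=1$ and $\pi_{\mathcal T}=\pi_{\mathcal S}$. The characteristic function of $L$ has no real zeros, so $\langle w,x\rangle$ has the same law in both domains.

The moments $\mathbb E\langle w,x\rangle^k$ are polynomials in $w$, so they agree for every $w$. By (2), the moment generating functions are finite near zero, and the two feature distributions coincide.

By (10), the difference $\epsilon_{\mathcal T}-\epsilon_{\mathcal S}$ is now linear. It is constant on $\Gamma$, so it vanishes. Thus $\mathbb E[z\,\mathbf 1(y=k)]$ agrees across the domains for $k\le r$, and for $k=K$ by subtraction. Since $z=(x,1)$, these vectors give the class proportions and class means. ∎

### Proof of Theorem 12

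Put $F=\epsilon_{\mathcal S}-\epsilon_{\mathcal S}(W_0)$ and $u=\epsilon_{\mathcal T}-\epsilon_{\mathcal T}(W_0)$. Work in a small neighborhood of $W_0$ in which $F$ is an analytic coordinate, $\nabla F$ has rank at least three, and $\Sigma=\{F=0\}$ is connected. Then $u=aF$ with $a$ analytic.

By Lemma 9 and the product rule, $\langle\nabla a,Q\nabla F\rangle=0$ on $\Sigma$ for all $Q\in\mathcal Q$. By Lemma 10, $a$ equals a constant $\lambda$ on $\Sigma$.

Suppose $u-\lambda F$ is not identically zero. Then it equals $bF^m$, where $m\ge2$ and $b$ is analytic and not identically zero on $\Sigma$. Choose $Q\in\mathcal Q$ with $\langle\nabla F,Q\nabla F\rangle\ne0$ near $W_0$. Then

$$0=\operatorname{tr}\big(Q\nabla^2(bF^m)\big)=F^{m-2}\Big(m(m-1)\,b\,\langle\nabla F,Q\nabla F\rangle+O(F)\Big).$$

Dividing by $F^{m-2}$ and approaching $\Sigma$ gives $b=0$ on $\Sigma$, a contradiction. Hence $u=\lambda F$ near $W_0$, and throughout $U$ by analytic continuation. ∎

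### Proof of Corollary 13

Let $U$ be the set of full-rank heads. It is open, and it is connected because $d>r$. For $W\in U$, each Gaussian component of $Wz$ is nondegenerate, with mean and covariance polynomial in $W$. The integral of a bounded function against a nondegenerate Gaussian is analytic in the mean and covariance. So both risks are analytic on $U$.

Since $\nabla\epsilon_{\mathcal S}(W_0)\ne0$, every point of the source level set near $W_0$ is a boundary point of the common minimal set. Continuity gives $\mathcal E_{\mathcal T}=\delta'$ at all these points, and Theorem 12 applies. ∎
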